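# VISCOSITY SELECTION WITHOUT CONTRACTIONS FOR GENERALIZED MIXED EQUILIBRIUM PROBLEMS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods use a contraction $f$ to select a common solution of a monotone generalized mixed equilibrium problem and the fixed point problem of a nonexpansive semigroup in a Hilbert space. We determine which pseudocontractions, assumed continuous and bounded on bounded sets, can replace the contraction. Under two pointwise conditions on $I-f$, a safeguarded inertial extragradient algorithm converges strongly whenever the selection problem is solvable. If either condition fails at a point not fixed by $f$, then no deterministic method using evaluations of arbitrary finite accuracy solves all instances. For mappings that are not pseudocontractive but have $I-f$ of class $(S)_+$, we prove that bounded runs are relatively compact and give convergence criteria. The equilibrium operator is assumed uniformly continuous on bounded sets, and the viscosity weights and averaging times satisfy $\alpha_n=o(t_n^2)$.

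**Keywords.** Generalized mixed equilibrium problem, Nonexpansive semigroup, Viscosity method, Pseudocontraction, Strong convergence.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $G,\varphi:C\times C\to\mathbb R$ and $B:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$G(x,y)+\varphi(y,x)-\varphi(x,x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

The choice $\varphi=0$, $B=0$ gives the equilibrium problem of Blum and Oettli [4], and $G=\varphi=0$ gives a variational inequality.

A nonexpansive semigroup on $H$ is a family $\{T(s):s\ge0\}$ of nonexpansive mappings with continuous orbits such that $T(0)=I$ and $T(s+t)=T(s)T(t)$. Let $\Omega$ be the set of solutions of (1.1) that are fixed by every $T(s)$. A viscosity method uses a mapping $f:H\to H$ to select a point of $\Omega$, namely a solution of

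$$\tilde x=P_\Omega f(\tilde x).\tag{1.2}$$

Bnouhachem [5] combined the viscosity method of Moudafi [15] with the splitting of Tseng [19]. With inertial extrapolations $a_n,b_n$ of $x_n$, adaptive step sizes $r_n$ and the resolvent $S_r$ of $(G,\varphi)$, the scheme is

$$\begin{cases}z_n=S_{r_n}(a_n-r_nBa_n),\qquad v_n=z_n-r_n(Bz_n-Ba_n),\\[2pt] x_{n+1}=\alpha_nf(b_n)+\beta_nv_n+\delta_n\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)v_n\,ds.\end{cases}\tag{1.3}$$

Theorem 4.1 of [5] asserts strong convergence to the solution of (1.2) when $B$ is monotone and uniformly continuous and $f$ is a contraction.

For related schemes the hypothesis on $f$ has been relaxed in several ways. Suzuki [17] treats Meir–Keeler contractions. Yamada [20] and Maingé [13] assume that $I-f$ is strongly monotone and Lipschitz. For paramonotone $I-f$ in finite dimensions, Yamada and Ogura [21] show that the distance to the solution set tends to zero. For nonexpansive $f$, strong convergence results such as those of Marino and Xu [14] rely on additional regularity, typically an error bound. Nested monotone problems are also studied in [12], and [22] gives finite-time hardness results for a class of first-order methods. Strict monotonicity together with a compactness condition is classical when regularized or approximate problems are solved exactly [7, 16]. We know of no characterization of the mappings $f$ for which a strongly convergent method exists.

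We give such a characterization among pseudocontractions. Let $f$ be continuous and bounded on bounded sets, and put $F=I-f$. Consider two conditions at a point $x$:

- **(P1)** $\langle F(x+v),v\rangle>0$ for every $v\ne0$ orthogonal to $Fx$.
- **(P2)** If $u_j\rightharpoonup x$ and $\limsup_j\langle Fu_j,u_j-x\rangle\le0$, then $u_j\to x$.

The second is Browder's condition $(S)_+$ at $x$. Under the standing assumptions of Section 3 we prove the following.

1. If $F$ is monotone and satisfies (P1) and (P2) on $\Omega\setminus\operatorname{Fix}f$, then a safeguarded version of (1.3) converges strongly whenever (1.2) is solvable (Theorem 4.1). No error bound or uniform modulus of monotonicity is needed.
2. If $F$ is monotone and one of the conditions fails somewhere outside $\operatorname{Fix}f$, then every deterministic method that evaluates $B$ to positive tolerances of its own choice fails on some instance (Theorem 4.3). In this model, our algorithm therefore works for every such pseudocontraction for which any method works.
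3. Without monotonicity of $F$, condition (P2) on $\Omega$ makes every bounded run relatively compact. This gives convergence to a strict Minty solution when there is one. For nonconvex potentials with a Sard-type property, it gives stationarity of all cluster points (Theorem 4.4).

Two further differences from [5] should be noted. That paper allows arbitrary $t_n>0$, whereas we require $\alpha_n=o(t_n^2)$. Example 5.4 shows that convergence can already fail for $t_n=\sqrt{\alpha_n}$. Also, the lower bound on $r_n$ in [5, Lemma 3.2] treats a fixed multiple of $1/\|a_n-z_n\|$ as bounded. We avoid that step by using an acceptance test and a floor for $r_n$.

## 2. PRELIMINARIES

**Definition 2.1.** A mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$. A mapping $f$ is a *pseudocontraction* if $F=I-f$ is monotone. For a closed convex set $K$, put

$$\operatorname{Sol}(K)=\{x\in K:\langle Fx,p-x\rangle\ge0\ \ \forall p\in K\}.$$

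Nonexpansive mappings are pseudocontractions, and $\operatorname{Sol}(\Omega)$ is the solution set of (1.2).

**Assumption 2.2.** The bifunction $\Theta(x,y)=G(x,y)+\varphi(y,x)-\varphi(x,x)$ satisfies, for all $x,y,z\in C$:

- $\Theta(x,x)=0$ and $\Theta(x,y)+\Theta(y,x)\le0$;
- $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$.

These properties follow from [5, Assumption 2.2].

**Lemma 2.3** ([18]). *Under Assumption 2.2, put $Qx=\{w:\Theta(x,y)\ge\langle w,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $Qx=\emptyset$ otherwise. Then $Q$ is maximal monotone.*

The resolvent in (1.3) is the nonexpansive mapping $S_r=(I+rQ)^{-1}$. The solutions of (1.1) are the zeros of $Q+B$.

**Lemma 2.4** (see [1]). *Let $B,F:H\to H$ be continuous.*

(i) *If $B$ is monotone, then $Q+B$ is maximal monotone. Its zero set is closed and convex. If $z_j\rightharpoonup q$, $w_j\in(Q+B)z_j$ and $w_j\to0$, then $0\in(Q+B)q$.*

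(ii) *If $U:H\to H$ is nonexpansive, then $\operatorname{Fix}U$ is closed and convex. If $u_j\rightharpoonup q$ and $u_j-Uu_j\to0$, then $Uq=q$.*

(iii) *If $q\in K$ and $\langle Fp,p-q\rangle\ge0$ for all $p\in K$, then $q\in\operatorname{Sol}(K)$. For monotone $F$, the set $\operatorname{Sol}(K)$ is closed and convex, and it is nonempty when $K$ is nonempty and bounded.*

**Lemma 2.5.** *Let $x\in H$, $t>0$ and $\Delta=\big(\frac1t\int_0^t\|T(s)x-x\|^2ds\big)^{1/2}$. Then $\|T(h)x-x\|\le4(1+2h/t)\Delta$ for all $h\ge0$.*

*Proof.* The function $d(s)=\|T(s)x-x\|$ is subadditive and satisfies $d(h)\le d(s)+d(s+h)$. For $h\le t/2$, integrating the last inequality over $s\in[0,t/2]$ gives $d(h)\le4\Delta$. A general $h$ is a sum of at most $1+2h/t$ such numbers. ∎

## 3. MAIN RESULT

The following hypotheses are in force from now on.

- **(C1)** Assumption 2.2 holds, and $B:H\to H$ is monotone and uniformly continuous on bounded sets. In particular, $B$ is bounded on bounded sets.
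- **(C2)** $\{T(s)\}$ is a nonexpansive semigroup on $H$, and $\Omega\ne\emptyset$.
- **(C3)** $f:H\to H$ is continuous and bounded on bounded sets, and $F=I-f$.

Let $A,D:H\to H$ be nonexpansive. The parameters are nonnegative and satisfy:

(a) $\alpha_n+\beta_n+\delta_n=1$ and $\liminf\beta_n\delta_n>0$;

(b) $\epsilon_n,\xi_n>0$ and $\epsilon_n+\xi_n=o(\alpha_n)$;

(c) $t_n>0$ and $\alpha_n=o(t_n^2)$;

(d) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(e) $\sum\tau_n<\infty$, $\ 0<\sigma_n\downarrow0$, $\ \alpha_n=o(\sigma_n^2)$ and $\eta_n\to0$.

Where stated, we also assume:

(e′) $\eta_n>0$, $\ \sum\alpha_n\eta_n=\infty$ and $|\eta_{n+1}-\eta_n|+\alpha_n^2+\epsilon_n=o(\alpha_n\eta_n)$.

Write $s_n=1+\sum_{k<n}\alpha_k$, and $\alpha(J)=\sum_{k\in J}\alpha_k$ for a set $J$ of indices.

**Algorithm 3.1.**

*Step 0.* Choose $\chi\in(0,1)$, $\theta,\varpi\ge0$, $r_1\ge\sigma_1$, $R_1>0$ and $x_0,x_1\in H$.

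*Step 1.* Reading division by zero as $+\infty$, set

$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad\varpi_n=\min\Big\{\varpi,\frac{\xi_n}{\|x_n-x_{n-1}\|}\Big\}.$$

*Step 2.* Compute

$$a_n=x_n+\theta_n(Ax_n-Ax_{n-1}),\quad b_n=x_n+\varpi_n(Dx_n-Dx_{n-1}),\quad z_n=S_{r_n}(a_n-r_nBa_n).$$

*Step 3.* If $r_n\|Ba_n-Bz_n\|\le\chi\|a_n-z_n\|$, *accept* and set

$$v_n=z_n-r_n(Bz_n-Ba_n),\qquad r_{n+1}=r_n+\tau_n.$$

Otherwise *reject* and set $v_n=a_n$, $r_{n+1}=\max\{\sigma_{n+1},r_n/2\}$.

*Step 4.* With any error $e_n$ such that $\|e_n\|\le\epsilon_n$, compute

$$\hat x_{n+1}=\alpha_n\big(f(b_n)-\eta_nx_n\big)+\beta_nv_n+\frac{\delta_n}{t_n}\int_0^{t_n}T(s)v_n\,ds+e_n.$$

If $\|\hat x_{n+1}\|\le R_n$, set $x_{n+1}=\hat x_{n+1}$ and $R_{n+1}=R_n$. Otherwise *restart*: set $x_{n+1}=x_1$ and $R_{n+1}=2R_n$. Increase $n$ and return to Step 1.

**Remark 3.2.** An iteration uses the same evaluations as (1.3). The test in Step 3 is Tseng's inequality [19], checked once. The restarts are the expanding truncations of stochastic approximation [11], and $\eta_n$ is an iterative Tikhonov regularization as in [8].

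Conditions (e) and (e′) can be met for any $\alpha_n,\epsilon_n$ satisfying (b) and (d). Take $\sigma_n=\frac12\sup_{k\ge n}\alpha_k^{1/3}$. With $c_n=\sup_{k\ge n}(\alpha_k+\epsilon_k/\alpha_k)^{1/2}$, take

$$\eta_1=c_1,\qquad\eta_{n+1}=\max\{c_{n+1},\eta_ns_n/s_{n+1}\}.$$

Then $\eta_n\downarrow0$, $\ \eta_n\ge\max\{c_n,c_1/s_n\}$ and $\eta_n-\eta_{n+1}\le\alpha_n\eta_n/s_{n+1}$.

Let $\iota_n=1$ for an accepted step and $\iota_n=0$ for a rejected one. Define

$$E_n=\iota_n\|a_n-z_n\|^2+\Delta_n^2,\qquad\Delta_n^2=\frac1{t_n}\int_0^{t_n}\|T(s)v_n-v_n\|^2ds.$$

Fix $p_0\in\Omega$. The letter $M$ denotes constants that may change from line to line.

**Lemma 3.3.** *There is $c>0$ with the following property. For each $R>0$ there are $M$ and $n_0$ such that, if $n\ge n_0$ and $\|x_n\|\le R$, then iteration $n$ is not a restart and*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cE_n-2\alpha_n\langle Fb_n+\eta_nx_n,x_n-p\rangle+M(\alpha_n^2+\epsilon_n)\tag{3.1}$$

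*for all $p\in\Omega$ with $\|p\|\le R$. In particular, uniformly in such $p$,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cE_n-2\alpha_n\langle Fb_n,x_n-p\rangle+o(\alpha_n).\tag{3.2}$$

*The sequence $\{x_n\}$ is bounded if and only if there are finitely many restarts.*

*Proof.* We have $\|a_n-x_n\|\le\epsilon_n$, $\|b_n-x_n\|\le\xi_n$ and

$$w_n:=\frac{a_n-z_n}{r_n}+Bz_n-Ba_n\in(Q+B)z_n.\tag{3.3}$$

At an accepted step $v_n=a_n-r_nw_n$. For $p\in\Omega$, monotonicity of $Q+B$ then gives

$$\begin{aligned}\|v_n-p\|^2&=\|a_n-p\|^2-2r_n\langle w_n,z_n-p\rangle+\|v_n-z_n\|^2-\|a_n-z_n\|^2\\&\le\|a_n-p\|^2-(1-\chi^2)\|a_n-z_n\|^2.\end{aligned}$$

Put $\lambda_n=\delta_n/(1-\alpha_n)$, and let $y_n$ be the mean of $(1-\lambda_n)v_n+\lambda_nT(s)v_n$ over $s\in[0,t_n]$. Since $\|T(s)v_n-p\|\le\|v_n-p\|$, Jensen's inequality gives

$$\|y_n-p\|^2\le\|v_n-p\|^2-\lambda_n(1-\lambda_n)\Delta_n^2.$$

Here $\lambda_n(1-\lambda_n)\ge\beta_n\delta_n$. So there is $c>0$ such that, for large $n$ and both kinds of step,

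$$\|y_n-p\|^2\le\|a_n-p\|^2-2cE_n,\qquad\|y_n-a_n\|\le3\sqrt{E_n}.\tag{3.4}$$

With $g_n=Fb_n+\eta_nx_n$, Step 4 reads

$$\hat x_{n+1}=y_n-\alpha_ng_n+\alpha_n(b_n-y_n)+e_n.$$

All these vectors are bounded over the indices with $\|x_n\|\le R$. Either the restarts stop or $R_n\to\infty$, so no large index of this kind is a restart. Expanding the square and using (3.4) and (b), we obtain

$$\|\hat x_{n+1}-p\|^2\le\|x_n-p\|^2-2cE_n-2\alpha_n\langle g_n,x_n-p\rangle+M\big(\alpha_n\sqrt{E_n}+\alpha_n^2+\epsilon_n\big).$$

Since $M\alpha_n\sqrt{E_n}\le cE_n+M^2\alpha_n^2/(4c)$, inequalities (3.1) and (3.2) follow.

We have also shown that a bounded run has finitely many restarts. Conversely, if there are finitely many, then $\{R_n\}$ is bounded, and hence so is $\{x_n\}$. ∎

**Lemma 3.4.** *If $n_j\to\infty$, $x_{n_j}\rightharpoonup q$ and $\sup_jE_{n_j}/\alpha_{n_j}<\infty$, then $q\in\Omega$.*

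*Proof.* By induction, $r_n\ge\sigma_n$ and $r_{n+1}\le r_n+\tau_n$. Hence $r_n$ converges to some $r\ge0$. We work along $n=n_j$ and may assume that these steps are all accepted or all rejected.

If they are accepted, then $a_n-z_n\to0$ and $\|w_n\|\le2\sqrt{E_n}/\sigma_n\to0$.

If they are rejected, Step 3 gives $r=r/2$, so $r=0$. The points $z_n$ are bounded because $p_0=S_{r_n}(p_0-r_nBp_0)$. The failed test yields

$$\|a_n-z_n\|<\frac{r_n}{\chi}\|Ba_n-Bz_n\|\to0.$$

By uniform continuity, $\|w_n\|\le(1+1/\chi)\|Ba_n-Bz_n\|\to0$.

In both cases $q$ solves (1.1), by (3.3) and Lemma 2.4(i). Also $v_n\rightharpoonup q$, and Lemma 2.5 with (c) gives $T(h)v_n-v_n\to0$ for each $h\ge0$. Lemma 2.4(ii) finishes the proof. ∎

The usual argument cannot be continued from here, because $u\mapsto\langle Fu,u-p\rangle$ need not be weakly lower semicontinuous. Instead we prove compactness of the iterates, by looking just before a subsequence along which compactness fails as badly as possible.

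Fix $R\ge\|p_0\|$. Call a sequence of indices $(n_j)$ *$R$-regular* if there are $l_j\le n_j$ such that $s_{n_j}-s_{l_j}\to\infty$ and $\|x_k\|\le R$ for $l_j\le k\le n_j$.

**Lemma 3.5.** *Suppose that (P2) holds at every point of $\Omega$. If $(n_j)$ is $R$-regular, then a subsequence of $\{x_{n_j}\}$ converges strongly to a point of $\Omega$.*

*Proof.* Let $H_0$ be the closed span of the iterates, and let $\{u_i\}$ be dense in its unit ball. The norm $|x|_w=\sum_i2^{-i}|\langle x,u_i\rangle|$ satisfies $|x|_w\le\|x\|$ and metrizes weak convergence on bounded subsets of $H_0$.

If $(n_j)$ is regular, $x_{n_j}\rightharpoonup q$ and $\|x_{n_j}-q\|^2\to d$, call $d$ the *defect* of $(n_j)$. Every regular sequence has a subsequence of this kind. Let $d^*$ be the supremum of all defects.

*The supremum is attained.* Take regular sequences with defects tending to $d^*$ and with weak limits $q_i$. We may assume $q_i\rightharpoonup q$. From the $i$th sequence choose an index $k_i$ so late that $(k_i)$ is regular and

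$$|x_{k_i}-q_i|_w\to0,\qquad\langle x_{k_i}-q_i,q_i-q\rangle\to0,\qquad\|x_{k_i}-q_i\|^2\to d^*.$$

Then $x_{k_i}\rightharpoonup q$ and $\liminf\|x_{k_i}-q\|^2\ge d^*$, as required.

*A backward estimate.* Let $(n_j)$ be any regular sequence with defect $d^*$, and let $q$ be the weak limit. Fix $\lambda>0$. Suppose that

$$0\le s_{n_j}-s_{m_j}\le2\lambda,\qquad x_{m_j}\rightharpoonup p\in\Omega.\tag{3.5}$$

After finitely many terms are dropped, $(m_j)$ is regular. Hence $\limsup\|x_{m_j}-p\|^2\le d^*$. On the other hand, $\|x_{n_j}-p\|^2\to d^*+\|q-p\|^2$. Summing (3.2) therefore gives

$$\|q-p\|^2+\limsup_j\sum_{k=m_j}^{n_j-1}\big(cE_k+2\alpha_k\langle Fb_k,x_k-p\rangle\big)\le0.\tag{3.6}$$

In particular,

$$\|q-p\|^2\le M\lambda,\tag{3.7}$$

where $M$ does not depend on $\lambda$.

The windows $J_j=\{k:\lambda\le s_{n_j}-s_k\le2\lambda\}$ satisfy $\alpha(J_j)\to\lambda$. The sums $\sum_{J_j}E_k$ are bounded, by (3.2) with $p=p_0$. So we can choose $m_j\in J_j$ with $E_{m_j}/\alpha_{m_j}$ bounded. By Lemma 3.4, (3.5) holds along a subsequence. As $\lambda$ is arbitrary, (3.7) shows that $q\in\Omega$.

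*The supremum is zero.* For this choice of $m_j$, the weights $\alpha_k$ in (3.6) add up to at least $\lambda$. Hence there are $k_j\in[m_j,n_j)$ with

$$\limsup_j\big(cE_{k_j}/\alpha_{k_j}+2\langle Fb_{k_j},x_{k_j}-p\rangle\big)\le0.$$

The ratios $E_{k_j}/\alpha_{k_j}$ are then bounded. Along a subsequence, $x_{k_j}\rightharpoonup p'\in\Omega$, and (3.7) applies to $p'$ as well as to $p$. Thus

$$\limsup_j|x_{k_j}-q|_w\le M\sqrt\lambda,\qquad\limsup_j\langle Fb_{k_j},x_{k_j}-q\rangle\le M\sqrt\lambda.$$

Summing (3.2) from $k_j$ to $n_j-1$ with $p=q$ also gives

$$\liminf_j\|x_{k_j}-q\|^2\ge d^*-M\lambda.$$

Now take $\lambda=1/i$ and choose one sufficiently late index $k(i)$ for each $i$. Since $b_k-x_k\to0$, we obtain

$$b_{k(i)}\rightharpoonup q,\qquad\limsup_i\langle Fb_{k(i)},b_{k(i)}-q\rangle\le0,\qquad\liminf_i\|b_{k(i)}-q\|^2\ge d^*.$$

Condition (P2) at $q$ forces $d^*=0$.

Every regular sequence therefore has a subsequence of defect $0=d^*$. It converges strongly, and the backward estimate places its limit in $\Omega$. ∎

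When $F$ is monotone, we have, for $x_n$ and $p$ in a bounded set,

$$\langle Fb_n,x_n-p\rangle\ge\langle Fp,x_n-p\rangle-M\xi_n.\tag{3.8}$$

The next lemma adapts the ergodic argument of Bruck [9]. For a finite interval $J$ of indices, put $x_J=\alpha(J)^{-1}\sum_{k\in J}\alpha_kx_k$.

**Lemma 3.6.** *Let $F$ be monotone and $\{x_n\}$ bounded. If $\min J_i\to\infty$, $\alpha(J_i)\to\infty$ and $x_{J_i}\rightharpoonup q$, then $q\in\operatorname{Sol}(\Omega)$.*

*Proof.* For each $p\in\Omega$, (3.2) and (3.8) give

$$\frac c{\alpha(J_i)}\sum_{k\in J_i}E_k+2\langle Fp,x_{J_i}-p\rangle\le o(1).$$

Hence $\langle Fp,p-q\rangle\ge0$, and $\sum_{J_i}E_k\le M\alpha(J_i)$. By Lemma 2.4(iii), it remains to show that $q\in\Omega$.

Put $u=q-P_\Omega q$ and fix $\Lambda>0$. Along the indices with $E_k\le\Lambda\alpha_k$, Lemma 3.4 gives $\limsup\langle u,x_k-P_\Omega q\rangle\le0$. The remaining indices carry at most the fraction $M/\Lambda$ of the weight of $J_i$. Averaging gives $\|u\|^2\le M/\Lambda$ with $M$ independent of $\Lambda$, so $u=0$. ∎

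## 4. CONVERGENCE ANALYSIS

**Theorem 4.1.** *Assume (C1)–(C3) and (a)–(e). Let $f$ be a pseudocontraction satisfying (P1) and (P2) at every point of $\Omega\setminus\operatorname{Fix}f$. If $\Omega\cap\operatorname{Fix}f\ne\emptyset$, assume also (e′).*

*If (1.2) has a solution, then the sequence generated by Algorithm 3.1 converges strongly to the solution of least norm. Otherwise the sequence is unbounded.*

*Proof.* By Lemma 3.6, a bounded run forces $\operatorname{Sol}(\Omega)\neq\emptyset$. This proves the last assertion. Now let $\tilde x$ be the solution of least norm and put $d_n=\|x_n-\tilde x\|^2$.

**Case 1: $\Omega\cap\operatorname{Fix}f=\emptyset$.** For $q\in\Omega$ we have $\langle Fq,q-\tilde x\rangle\ge\langle F\tilde x,q-\tilde x\rangle\ge0$. Condition (P1) at $\tilde x$ therefore gives

$$\langle Fq,q-\tilde x\rangle>0,\qquad\forall q\in\Omega\setminus\{\tilde x\}.\tag{4.1}$$

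Fix $0<a<b$. We make two claims.

*(I) Along the indices with $d_n\le b$, we have $d_{n+1}\le d_n+o(\alpha_n)$.* By (3.2) and (3.8), it suffices to show that

$$\liminf\big(cE_n/\alpha_n+2\langle F\tilde x,x_n-\tilde x\rangle\big)\ge0$$

along these indices. If the expression stayed below a negative constant on a subsequence, then $E_n/\alpha_n$ would be bounded there. Lemma 3.4 would give $q\in\Omega$ with $\langle F\tilde x,q-\tilde x\rangle<0$, which is impossible.

*(II) The intervals $J$ on which $a\le d_n\le b$ have uniformly bounded weight $\alpha(J)$.* Otherwise take such intervals $J_j$ with $\alpha(J_j)\to\infty$. Let

$$J_j'=\{k\in J_j:s_k-s_{\min J_j}\ge\alpha(J_j)/2\}.$$

Summing (3.2) over $J_j'$, we find $k_j\in J_j'$ with $\limsup\langle Fb_{k_j},x_{k_j}-\tilde x\rangle\le0$. The sequence $(k_j)$ is $R$-regular for large $R$. By Lemma 3.5, a subsequence of $\{x_{k_j}\}$ converges strongly to some $q\in\Omega$. Then $\|q-\tilde x\|^2\ge a$ and $\langle Fq,q-\tilde x\rangle\le0$, contrary to (4.1).

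By (I) and (II), $d_n$ passes from below $a$ to above $b$ only finitely often. Since $a,b$ are arbitrary, $d_n$ has a limit in $[0,\infty]$. An infinite limit would require infinitely many restarts, each of which returns $d_n$ to $d_1$. So the limit is finite, and (II) shows that it is zero.

**Case 2: there is $p\in\Omega\cap\operatorname{Fix}f$.** We first show that $F\tilde x=0$. With $v=p-\tilde x$,

$$0\le\langle F\tilde x,v\rangle\le\langle F(\tilde x+v),v\rangle=0.$$

If $F\tilde x\ne0$, then $v\ne0$ and (P1) fails at $\tilde x$. Hence $F\tilde x=0$.

As long as $x_n$ lies in a fixed bounded set, (3.1), (3.8) and (e′) give

$$d_{n+1}\le d_n-2\alpha_n\eta_n\big(d_n+\langle\tilde x,x_n-\tilde x\rangle\big)+o(\alpha_n\eta_n).\tag{4.2}$$

Put $a=\max\{d_1,(\|\tilde x\|+1)^2\}$. The bracket in (4.2) is at least $1$ when $d_n\ge a$. So for large $n$, the inequality $d_n\le a+1$ implies $d_{n+1}\le a+1$. The run is therefore bounded after any sufficiently late restart. It is also bounded if there is no such restart.

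Fix $\varepsilon>0$. We have $\langle\tilde x,q-\tilde x\rangle\ge0$ for all $q\in\operatorname{Sol}(\Omega)$. By Lemma 3.6, there is thus $L\ge1$ such that $\langle\tilde x,x_J-\tilde x\rangle\ge-\varepsilon$ for all sufficiently late intervals $J$ with $\alpha(J)\ge L$.

Split the indices into consecutive blocks $J=[m,m')$ with $L\le\alpha(J)\le L+1$. As $m\to\infty$, (e′) and (4.2) give, uniformly for $k\in J$,

$$\eta_k=(1+o(1))\eta_m,\qquad d_{m'}-o(1)\le d_k\le d_m+o(1).\tag{4.3}$$

Put $\kappa_J=2\eta_m\alpha(J)$. Summing (4.2) over a late block yields $d_{m'}\le d_m-\kappa_J(d_{m'}-2\varepsilon)$, that is,

$$(1+\kappa_J)(d_{m'}-2\varepsilon)\le d_m-2\varepsilon.$$

Since $\sum_J\kappa_J=\infty$, this and (4.3) give $\limsup d_n\le2\varepsilon$. ∎

We now prove that (P1) and (P2) are necessary. The obstruction is a sequence of nested convex sets, a source of counterexamples also used in [6].

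**Lemma 4.2.** *Let $F$ be monotone. Suppose that (P1) or (P2) fails at a point $x$ with $Fx\ne0$. Then there are bounded closed convex sets $K_1\supset K_2\supset\cdots$ with nonempty intersection such that no sequence $y_i\in\operatorname{Sol}(K_i)$ converges strongly.*

*Proof.* **Failure of (P1).** There is $v\ne0$ with $\langle Fx,v\rangle=0$ and $\langle F(x+v),v\rangle\le0$. By monotonicity, $\langle Fp,v\rangle=0$ for every $p$ on the segment $[x,x+v]$. Put $g=Fx/\|Fx\|^2$ and

$$y(s,t)=x+\lambda\big((2+s)v-tg\big),\qquad|s|\le2,\quad0\le t\le1.$$

Choose $\lambda\in(0,1/4]$ so small that $|\langle Fy(s,t),g\rangle-1|\le1/10$ on this rectangle.

Let $y=y(s,t)$ with $|s|\le1$, and let $p=y(s\pm1,0)$. Monotonicity gives $\langle Fy,\pm v+tg\rangle\le t\langle Fp,g\rangle$. Hence $|\langle Fy,v\rangle|\le t/5$.

Let $K_i$ be the triangle with vertices $y(-1,0)$, $y(1,0)$ and $w_i=y((-1)^i/2,3^{-i})$. The point $w_{i+1}$ lies on an edge of $K_i$, so the triangles are nested. If $y=y(s,t)\in\operatorname{Sol}(K_i)$, then

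$$0\le\lambda^{-1}\langle Fy,w_i-y\rangle\le\frac3{10}t-\frac9{10}(3^{-i}-t).$$

Thus $t\ge\frac34\,3^{-i}$, so the barycentric weight of $w_i$ in $y$ is at least $3/4$. It follows that $(-1)^is\ge\frac38-\frac14=\frac18$. No sequence of solutions can converge.

**Failure of (P2).** Translate so that $x=0$, and put $g=F(0)$ and $\gamma_i=1/i!$. By passing to a subsequence we obtain $u_i\rightharpoonup0$ with $\inf\|u_i\|>0$ and

$$\langle Fu_i,u_i\rangle\le\gamma_{i+1},\qquad|\langle Fu_i,u_j\rangle|+|\langle u_i,u_j\rangle|\le\gamma_{i+1}\quad(j>i).$$

Put $w_i=u_i-\gamma_ig$ and $K_i=\overline{\operatorname{conv}}\{w_j:j\ge i\}$. Since $w_j\rightharpoonup0$, we have $\bigcap K_i=\{0\}$.

Suppose that $y_i\in\operatorname{Sol}(K_i)$ converges strongly. Then $y_i\to0$ and $Fy_i\to g$. As $K_{i+1}$ is weakly compact, we can write $y_i=\lambda_iw_i+(1-\lambda_i)y_i'$ with $\lambda_i\in[0,1]$ and $y_i'\in K_{i+1}$. By construction,

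$$|\langle Fu_i,y_i'\rangle|+|\langle u_i,y_i'\rangle|\le M\gamma_{i+1}.$$

Hence $\langle u_i,y_i\rangle=\lambda_i\|u_i\|^2+o(1)$, and so $\lambda_i\to0$. Using $\langle Fy_i,w_i-y_i\rangle\ge0$ and then monotonicity, we get

$$\begin{aligned}\gamma_i\langle Fy_i,g\rangle&\le\langle Fy_i,u_i-y_i\rangle\le\langle Fu_i,u_i-y_i\rangle\\&=(1-\lambda_i)\langle Fu_i,u_i-y_i'\rangle+\lambda_i\gamma_i\langle Fu_i,g\rangle\le M(\gamma_{i+1}+\lambda_i\gamma_i).\end{aligned}$$

Dividing by $\gamma_i$ and passing to the limit gives $\|g\|^2\le0$, a contradiction. ∎

Let $\mathcal B$ be the class of monotone nonexpansive operators $B:H\to H$ with nonempty bounded zero set. Each defines an instance with $C=H$, $G=\varphi=0$, $T(s)=I$ and $\Omega=B^{-1}(0)$. For a pseudocontraction $f$, problem (1.2) is then solvable by Lemma 2.4(iii).

By a *method* we mean a deterministic procedure that knows $f$ completely and learns about $B$ through queries. A query consists of a point $u$ and a tolerance $\varepsilon>0$, and the answer is any vector within $\varepsilon$ of $Bu$. The method outputs an infinite sequence of points and makes finitely many queries before each output. Its memory and computing power are unrestricted.

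**Theorem 4.3.** *Let $f:H\to H$ be a continuous pseudocontraction that is bounded on bounded sets. The following are equivalent.*

(i) *Conditions (P1) and (P2) hold at every $x\notin\operatorname{Fix}f$.*

(ii) *For all data satisfying (C1) and (C2) for which (1.2) is solvable, every run of Algorithm 3.1 under (a)–(e) and (e′) converges strongly to a solution of (1.2).*

(iii) *Some method converges strongly to a solution of (1.2) for every $B\in\mathcal B$ and all admissible answers.*

*Proof.* Theorem 4.1 gives (i)⇒(ii).

For (ii)⇒(iii), take $\chi=r_1=1/2$ and $\tau_n=0$, with $\sigma_n,\eta_n$ as in Remark 3.2. For $B\in\mathcal B$ every step is accepted, and $v_n=a_n-\frac12B(a_n-\frac12Ba_n)$. Two queries with tolerance $\epsilon_n$ determine $v_n$ to within $\epsilon_n$. The discrepancy is an admissible error $e_n$.

For (iii)⇒(i) we use an oscillation argument of the type familiar from the solvability complexity index [2]. Suppose that (iii) holds and (i) fails. Take $K_i$ from Lemma 4.2, and let

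$$\psi_i(u)=\min_y\Big\{\operatorname{dist}(y,K_i)+\tfrac12\|u-y\|^2\Big\}.$$

This Moreau envelope is convex and nonnegative, and it vanishes exactly on $K_i$. Its gradient $B_i$ is monotone, nonexpansive and of norm at most $1$.

We shall choose $c_1=1/2$ and $0<c_{m+1}\le c_m/2$. Put $B^m=\sum_{i\le m}c_iB_i$ for $m\le\infty$. For $p\in\bigcap K_i$ we have $\langle B_iu,u-p\rangle\ge\psi_i(u)$. Hence the zero set of $B^m$ is $K_m$ for finite $m$, and that of $B^\infty$ is $\bigcap K_i$. All these operators belong to $\mathcal B$.

Run the method in stages. At the start of stage $m$, suppose that all earlier answers are admissible for $B^m$. Answer new queries with the exact values of $B^m$. If this went on forever, the outputs would converge to some $y_m\in\operatorname{Sol}(K_m)$. End the stage at a new output within $1/m$ of $y_m$. Then choose $c_{m+1}\le c_m/2$ so that $2c_{m+1}$ is below all the finitely many tolerances requested so far.

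For $m\le m'\le\infty$ we have $\sup_u\|B^{m'}u-B^mu\|\le2c_{m+1}$. Thus the answers of stage $m$ remain admissible for every later operator, and the induction continues. The entire run is admissible for $B^\infty$, so its outputs converge strongly. Then $\{y_m\}$ converges strongly, contrary to Lemma 4.2. ∎

Lemma 3.5 does not use monotonicity of $F$. It lets us apply the dynamical systems approach to stochastic approximation [3] in infinite dimensions.

**Theorem 4.4.** *Assume (C1)–(C3), (a)–(e), and (P2) at every point of $\Omega$. Suppose that the sequence generated by Algorithm 3.1 is bounded. This is automatic if $\liminf_{\|x\|\to\infty}\langle Fx,x-p\rangle>0$ for some $p\in\Omega$.*

*Then $\{x_n\}$ is relatively compact, and its cluster points form a connected subset of $\Omega$. Moreover:*

(i) *If some $\tilde x\in\Omega$ satisfies the strict Minty condition (4.1), then $x_n\to\tilde x$, and $\tilde x$ solves (1.2).*

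(ii) *If $F=\nabla h$ and $h(\operatorname{Sol}(\Omega))$ has empty interior, then $h(x_n)$ converges and every cluster point solves (1.2). In particular, if $F=\nabla h$ and $\operatorname{Sol}(\Omega)$ is countable, then $\{x_n\}$ converges strongly.*

*Proof.* Assume first the condition at infinity, and choose a large $a\ge\|x_1-p\|^2$. For large $n$, (3.2) shows that $\|x_n-p\|^2$ decreases while it lies in $[a,a+1]$, and grows by $o(1)$ while it lies below $a$. Boundedness follows as in Case 2 above.

For a bounded run and large $R$, every sequence $n_j\to\infty$ is $R$-regular. Lemma 3.5 gives relative compactness and $\operatorname{dist}(x_n,\Omega)\to0$. If $x_{n_j}\to q$, then (3.2) with $p=q$ gives $x_{n_j+1}\to q$. Hence $x_{n+1}-x_n\to0$, and the cluster set is connected.

Let $X$ be the piecewise affine path with $X(s_n)=x_n$. Summing (3.2) with $p=P_\Omega x_m$ gives, for large $m$ and all $n\ge m$,

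$$\|x_n-x_m\|\le2\operatorname{dist}(x_m,\Omega)+M\sqrt{s_n-s_m}.$$

By the Arzelà–Ascoli argument, whenever $\omega_j\to\infty$, a subsequence of $X(\omega_j+\cdot)$ converges uniformly on $[0,1]$ to a continuous path $z$ in $\Omega$. Call $z$ a *limit path*. Since $F$ is uniformly continuous on compact sets, (3.2) passes to the limit:

$$\|z(t)-p\|^2-\|z(s)-p\|^2\le-2\int_s^t\langle Fz(u),z(u)-p\rangle\,du\qquad(p\in\Omega,\ s\le t).\tag{4.4}$$

Taking $p=z(s)$ and maximizing over $[s,t]$ gives $\|z(t)-z(s)\|\le M(t-s)$. So $z$ is Lipschitz and differentiable almost everywhere. At an interior point of differentiability, (4.4) gives $\langle z'+Fz,z-p\rangle\le0$ for all $p\in\Omega$. Taking $p=z(t\pm\varepsilon)$ and letting $\varepsilon\downarrow0$, we obtain

$$\langle Fz,z'\rangle=-\|z'\|^2\quad\text{almost everywhere}.\tag{4.5}$$

In case (i) put $V=\|\cdot-\tilde x\|^2$. Here $\operatorname{Sol}(\Omega)=\{\tilde x\}$, by (4.1) and Lemma 2.4(iii). In case (ii) put $V=h$. In both cases $V(\operatorname{Sol}(\Omega))$ has empty interior. By (4.4) and (4.5), $V$ is nonincreasing along every limit path, and

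$$V(z(1))<V(z(0))\quad\text{unless }z(0)\in\operatorname{Sol}(\Omega).\tag{4.6}$$

Suppose that $V(X(s))$ does not converge. Choose $\gamma<\gamma'$ strictly between its lower and upper limits, with $\gamma\notin V(\operatorname{Sol}(\Omega))$. There are intervals $[\omega_j,\omega_j']$, with $\omega_j\to\infty$, on which $V\circ X$ starts at $\gamma$, stays at least $\gamma$ and ends at $\gamma'$.

Let $z$ be a limit path for $(\omega_j)$. Since $V\circ z\le\gamma$, we have $\omega_j'>\omega_j+1$ eventually along the subsequence. Therefore $V(z(1))\ge\gamma=V(z(0))$, which contradicts (4.6).

Thus $V(X(s))$ converges, and $V$ is constant on every limit path. Each cluster point is the starting point of a limit path, so (4.6) places it in $\operatorname{Sol}(\Omega)$. The last assertion follows because a nonempty countable connected subset of $H$ is a single point. ∎

**Remark 4.5.** If $f$ is a contraction, then $F$ is strongly monotone, and Theorem 4.4(i) applies with $\eta_n=0$. This gives the conclusion of [5, Theorem 4.1] for Algorithm 3.1 under (c).

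## 5. EXAMPLES

**Example 5.1** (admissible nonexpansive mappings). In finite dimensions (P2) is automatic, so the criterion reduces to (P1). It holds, for instance, whenever $\|f(x)-f(y)\|<\|x-y\|$ for $x\ne y$.

In any dimension, let $f$ be the projection onto the closed unit ball. Then $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$, and $x=Fx+Fx/\|Fx\|$ whenever $Fx\ne0$. These facts give (P1) and (P2) outside the ball. Theorem 4.1 applies although $F$ vanishes on an open set.

**Example 5.2** (inadmissible nonexpansive mappings). If $\dim H\ge2$ and $f(x)=x-g$ with $g\ne0$, then (P1) fails. So no method in the sense of Theorem 4.3 converges for all $B\in\mathcal B$ to a minimizer of $\langle g,\cdot\rangle$ over $\Omega$, even in the plane.

On $\ell_2$, with unit vectors $\mathbf e_i$, let $f$ be the diagonal operator with entries $1-1/i$. It strictly decreases distances, so (1.2) has at most one solution. The sequence $\mathbf e_1+\mathbf e_j$ violates (P2) at $\mathbf e_1$. Uniqueness of the selected point is therefore not enough.

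**Example 5.3** (a nonconvex selection). Let $h(x)=\frac12\|x\|^2+\psi(\langle u,x\rangle)$, where $\psi\in C^1(\mathbb R)$ has bounded derivative. Then $f(x)=-\psi'(\langle u,x\rangle)u$ has relatively compact range. Hence (P2) and the condition at infinity hold for $F=\nabla h$.

All solutions of (1.2) lie on the Lipschitz curve $p(\lambda)=P_\Omega(\lambda u)$. If $p(\lambda)$ is a solution and $p'(\lambda)$ exists, then $(h\circ p)'(\lambda)=0$. Since $h\circ p$ is locally Lipschitz, $h(\operatorname{Sol}(\Omega))$ has measure zero. Theorem 4.4(ii) thus applies for every $\Omega$.

**Example 5.4** (the role of (c)). Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $f\equiv(1,0)$. Let $T(s)$ be rotation through the angle $s$, and let $G,\varphi,B,A,D$ be zero. Then $\Omega=\{0\}$. Take $x_1=(1,1)$, $R_1=2$, $\eta_n=0$, $e_n=0$ and $t_n=\sqrt{\alpha_n}$.

For both (1.3) and Algorithm 3.1, the first coordinate $u_n$ of $x_n$ satisfies

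$$u_{n+1}=\alpha_n+\Big(\beta_n+\delta_n\frac{\sin t_n}{t_n}\Big)u_n.$$

The bracket is nonnegative and at least $1-7\alpha_n/6$. By induction $u_n\ge6/7$, so $x_n\not\to0$. Thus (c) cannot be weakened to $\alpha_n=O(t_n^2)$. A similar threshold for vanishing resolvent parameters appears in [10].

## 6. CONCLUSIONS

Among continuous pseudocontractions that are bounded on bounded sets, conditions (P1) and (P2) outside $\operatorname{Fix}f$ describe exactly when a deterministic finite-accuracy method can solve (1.2) in norm for all instances. Whenever this is possible, Algorithm 3.1 does it with the same evaluations per step as the scheme of [5]. For mappings that are not pseudocontractive we have given sufficient conditions only. The necessity result does not cover methods that exploit exact values of $B$.
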